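# On the Capability of PID Control with Periodic Gains for Uncertain Lipschitz Integrator Chains of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PID controller with constant gains can globally regulate second order systems with an unknown Lipschitz nonlinearity, but it fails at order three. Is this barrier inherent in the PID structure? We answer this question for the systems $y^{(n)}=f(y,\dots,y^{(n-1)})+Bu$ in $\mathbb R^m$. Here $f$ is unknown with global Lipschitz constant $L$. The constant matrix $B$ is only known to lie in a given compact set of invertible matrices, so the control direction may be unknown. The gains are $m\times m$ matrices and may depend on time. If the derivative term has the usual first order filter with time constant $T$, then for every $n\ge2$ a single choice of bounded gains globally regulates the whole class if and only if $LT<1$. The gains can be taken periodic and piecewise constant, and the supremum of the guaranteed exponential rates is $(1/T-L)/(n+2)$. Without the filter, and for $n\ge3$, the subclass with $\operatorname{tr}\partial f/\partial y^{(n-1)}\le mc$, where $|c|\le L$, can be regulated if and only if $c<0$. In both cases Liouville's volume formula is the only obstruction. For scalar plants, the two states of the filtered controller are the fewest that a linear periodic regulator driven by the error can have, whereas a linear time-invariant one needs at least $n$.

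## 1. Introduction

An industrial PID controller has very little memory. It contains one integrator and, in most implementations, one low-pass filter in the derivative channel; see Åström and Hägglund (2006). The plants to which it is connected are nonlinear, poorly modelled and often of high order. It is therefore a basic problem to determine how much uncertainty so small a controller can handle.

Zhao and Guo (2016) posed this problem for chains of integrators with an unknown Lipschitz nonlinearity. They proved that constant gains suffice at order two, for any Lipschitz constant, and that no constant gains suffice at order three. Their counterexample rests on one observation: at order three the gains no longer affect the trace of the closed-loop matrix.

The second order theory has since become very precise. Nonaffine systems were treated by Zhao and Guo (2022), and exact gain regions were found by Zhao (2026) and by Zhao, Zhu and Guo (2026). For higher order $n$, the known remedy is a larger controller. The extended PID of Zhao and Guo (2021) uses $n-1$ derivatives of the error, or an observer for them. Active disturbance rejection control (Han, 2009) also uses an observer whose dimension grows with $n$. These designs require a known control direction.

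Another resource is variation of the gains in time. Brockett (1999) asked which linear systems can be stabilized by a time-varying static output gain; see Moreau and Aeyels (2004) for results on a known plant. A negative trace is the stabilizability condition in vibrational control (Meerkov, 1980) and in stabilization by noise or rotation (Arnold, Crauel and Wihstutz, 1983; Crauel, Damm and Ilchmann, 2007). There the system is linear, and the oscillations need not pass through a given input and output. Periodic controllers with additional memory can stabilize families of linear plants (Khargonekar, Poolla and Tannenbaum, 1985; Miller, 2006). Unknown control directions can be handled by adaptation (Nussbaum, 1983) or by oscillatory state feedback (Scheinker and Krstić, 2013).

In this paper we determine exactly when PID control with time-varying matrix gains can regulate Lipschitz integrator chains with a constant unknown input matrix. We show that the trace obstruction of Zhao and Guo is the only one, for every order $n\geq 3$ without a derivative filter and every order $n\ge2$ with one. The filter contributes a negative term to the trace. Consequently, the filtered controller regulates the entire Lipschitz class precisely when $LT<1$. This critical value does not depend on the order, on the dimension, or on the compact set of invertible matrices that contains the input matrix. The controller is linear, measures only the error, and follows a schedule fixed in advance. We know of no earlier global regulation theorem for this class with a PID controller at arbitrary order.

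Section 2 formulates the problem, and Section 3 states the results. They are proved in Section 4, using three lemmas from the appendix. Section 5 discusses what remains open.

## 2. Problem Formulation

Consider a system of order $n$ with $m$ channels,
$$
\begin{cases}
\dot x_j=x_{j+1},\qquad 1\le j<n,\\
\dot x_n=f(x_1,\dots,x_n)+Bu,
\end{cases}\tag{1}
$$
where $x_j,u\in\mathbb R^m$. For $n=2$ this is Newton's law, with $B$ the inverse mass. Given a setpoint $y^*\in\mathbb R^m$, put $e=x_1-y^*$ and $x^*=(y^*,0,\dots,0)$.

The constant matrix $B$ is an unknown element of a given nonempty compact set $\mathscr B$ of invertible $m\times m$ matrices. For example, $\mathscr B$ may consist of all $B$ with $\|B\|\le b$ and $\|B^{-1}\|\le b$. No symmetry or sign condition is imposed. All norms are Euclidean norms or the induced operator norms.

The *ideal PID controller* is
$$
u=K_p(t)e+\zeta+K_d(t)\dot e,\qquad \dot\zeta=K_i(t)e.\tag{2}
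$$
The *filtered PID controller*, with a fixed time constant $T>0$, is
$$
u=K_p(t)e+\zeta+K_d(t)\dot\eta,\qquad \dot\zeta=K_i(t)e,\qquad T\dot\eta=e-\eta.\tag{3}
$$
In both, $\zeta(t)=\zeta(0)+\int_0^tK_i(s)e(s)\,ds$ is the integral term. The gains are always bounded, piecewise continuous $m\times m$ matrix functions of time.

The integrator has to cancel the unknown load $f(x^*)$. We therefore put $w=B\zeta+f(x^*)$ and define the error state by
$$
X=(x-x^*,w)\ \text{ for (2)},\qquad X=(T\eta,\,x-x^*,\,w)\ \text{ for (3)}.
$$

A controller *regulates* a class $\mathscr F\times\mathscr B$ if $x(t)\to x^*$ for all $f\in\mathscr F$, $B\in\mathscr B$, $y^*\in\mathbb R^m$ and all initial states of the plant and the controller. It does so *with rate* $\lambda>0$ if there is one constant $C$ such that all these solutions satisfy
$$
\|X(t)\|\le Ce^{-\lambda(t-s)}\|X(s)\|,\qquad t\ge s\ge0.\tag{4}
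$$

## 3. The Main Results

For $L>0$ let
$$
\mathscr F_L=\{f:\mathbb R^{nm}\to\mathbb R^m \mid \|f(x)-f(x')\|\le L\|x-x'\|\ \text{for all }x,x'\}.
$$

**Theorem 1.** *Consider (1) with $n\ge2$ under the filtered controller (3), and put*
$$
\lambda^*=\frac{1/T-L}{n+2}.
$$

*(i) If $LT<1$, then for every $\lambda\in(0,\lambda^*)$ there are periodic, piecewise constant gains that regulate $\mathscr F_L\times\mathscr B$ with rate $\lambda$. No gains achieve a rate larger than $\lambda^*$.*

*(ii) If $LT\ge1$, no gains regulate $\mathscr F_L\times\mathscr B$.*

**Remark 1.** The controller runs through finitely many ordinary PID settings in a fixed cycle. The cycle depends only on $n,m,L,T,\mathscr B$ and $\lambda$. Any prescribed rate can be reached by taking $T$ small. The set $\mathscr B$ may be a single matrix, so knowing $B$ improves neither the critical value nor $\lambda^*$.

For the ideal controller we need a finer scale of classes. For $|c|\le L$ let
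$$
\mathscr F_{L,c}=\Big\{f\in\mathscr F_L\ \Big|\ \operatorname{tr}\frac{\partial f}{\partial x_n}\le mc\ \text{ almost everywhere}\Big\}.
$$
Note that $\mathscr F_{L,L}=\mathscr F_L$.

**Theorem 2.** *Consider (1) with $n\ge3$ under the ideal controller (2). Let $|c|\le L$, and put $\lambda^*=-c/(n+1)$.*

*(i) If $c<0$, then for every $\lambda\in(0,\lambda^*)$ there are periodic, piecewise constant gains that regulate $\mathscr F_{L,c}\times\mathscr B$ with rate $\lambda$. No gains achieve a rate larger than $\lambda^*$.*

*(ii) If $c\ge0$, no gains regulate $\mathscr F_{L,c}\times\mathscr B$.*

**Remark 2.** An arbitrarily small net damping is enough, however large $L$ is, and individual channels may have negative damping. Constant gains cannot give (i) in general. For $m=1$ and $f=cx_n$, the characteristic polynomial is
$$
s^{n+1}-cs^n-B(K_ds^2+K_ps+K_i).
$$
It is never Hurwitz if $n\ge4$. For no $n\geq 3$ is it Hurwitz for two values of $B$ of opposite signs.

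The proof also covers unmatched uncertainty in strict-feedback form,
$$
\dot x_j=x_{j+1}+f_j(x_1,\dots,x_j)\quad(j<n),\qquad \dot x_n=f_n(x)+Bu.\tag{5}
$$
For this system, define $x^*$ by $x_1^*=y^*$ and $x_{j+1}^*=-f_j(x_1^*,\dots,x_j^*)$, and put $w=B\zeta+f_n(x^*)$.

**Corollary 1.** *Let $n\ge2$. The class of all systems (5), with $L$-Lipschitz functions $f_j$ and $B\in\mathscr B$, can be regulated by one controller (3) if and only if $nLT<1$. In that case periodic, piecewise constant gains achieve every rate below $(1/T-nL)/(n+2)$.*

It is natural to ask whether a still smaller linear controller would do. For scalar plants it would not.

**Proposition 1.** *Let $m=1$, $n\ge2$, $B\neq0$ and $y^*=0$. Apply to (1) a controller*
$$
\dot z=A_c(t)z+B_c(t)e,\qquad u=C_c(t)z+D_c(t)e,\qquad z\in\mathbb R^k,
$$
*whose coefficients are piecewise continuous and have a common period. Suppose that the closed loop is exponentially stable for $f\equiv0$, and that $e(t)\to0$ along all solutions for $f\equiv1$. Then $k\ge2$. If the coefficients are constant, then $k\ge n$.*

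Finally, nonlinear PID laws do not make the closed-loop state converge beyond the two thresholds.

**Proposition 2.** *Let $f=cx_n$, and fix $B$ and $y^*$. Consider*
$$
u=\kappa(t,\zeta,e,v),\qquad \dot\zeta=\iota(t,e,v),
$$
*where $\kappa$ and $\iota$ are $C^1$ and $\zeta$ has any finite dimension. Assume either that $v=\dot e$, $n\ge3$ and $c\ge0$, or that $v=\dot\eta=(e-\eta)/T$, $n\ge2$ and $cT\ge1$. Then, for each point of the closed-loop state space, the initial states whose solutions converge to that point form a set of Lebesgue measure zero.*

## 4. Proofs of the Main Results

**Proof of Theorems 1 and 2.** A vector field with negative divergence points inward on average over every sphere. As in stabilization by rotation, we exploit this by rotating the state. Lemma A shows that the three gains can produce any rotation approximately, for all $B$ at once. This is not yet enough, because we have no control of the effect of $f$ during an accurate rotation. We therefore make the rotations very brief and spend almost all the time in a second regime, supplied by Lemma B. In that regime the linear part of the motion stays bounded forever, for every $B$.

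*Step 1. A common form of the closed loop.* Put $N=n+2$ for (3) and $N=n+1$ for (2). Thus $N\ge4$. Let $d=Nm$, and split $X$ into blocks $X_1,\dots,X_N\in\mathbb R^m$. Let $E_{ij}$ be the $N\times N$ matrix units, and let $A=\sum_{i<N}E_{i,i+1}\otimes I_m$. The closed loop is
$$
\dot X=\Big(A+\sum_{(i,j)\in\mathcal I}E_{ij}\otimes B\hat K_{ij}(t)\Big)X+F_0(X),\tag{6}
$$
with the following positions and coefficients.

| Controller | Positions in $\mathcal I$ | Corresponding $\hat K_{ij}$ |
|---|---|---|
| (2) | $(N-1,1),\ (N-1,2),\ (N,1)$ | $K_p,\ \ K_d,\ \ K_i$ |
| (3) | $(N-1,1),\ (N-1,2),\ (N,2)$ | $-K_d/T^2,\ \ K_p+K_d/T,\ \ K_i$ |

In both cases the three matrices $\hat K_{ij}$ can be assigned freely.

Block $N-1$ of $F_0$ is $f(x)-f(x^*)$. For (3), block $1$ is $-X_1/T$. All other blocks vanish. Hence block $i$ of $F_0$ depends only on $X_1,\dots,X_i$, and
$$
F_0(0)=0,\qquad \operatorname{div}F_0\le-d\lambda^*\quad\text{almost everywhere}.\tag{7}
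$$

*Step 2. The negative statements.* Fix $B$, and take $y^*=0$ and $f=cx_n$, with $c=L$ in Theorem 1. Then (6) is linear. Since $N\ge4$, no position in $\mathcal I$ is diagonal, so the trace of (6) equals $-d\lambda^*$. By Liouville's formula, the transition matrix $\Phi(t)$ has determinant $e^{-d\lambda^*t}$. Thus
$$
\|\Phi(t)\|\ge e^{-\lambda^*t},
$$
which excludes all rates above $\lambda^*$.

Suppose that $x(t)\to0$ along every solution. Then $\eta(t)\to0$ in case (3). Since the gains are bounded, $\dot w\to0$ and $\dot x_n-w\to0$. Integrating the second relation over $[t,t+1]$ and using the first gives $w(t)\to0$. Hence $\Phi(t)\to0$, which forces $\lambda^*>0$. This proves (ii) in both theorems.

*Step 3. Scaling.* From now on $0<\lambda<\lambda'<\lambda^*$. Let $\mathscr G_\Lambda$ be the set of $\Lambda$-Lipschitz vector fields on $\mathbb R^d$ that satisfy the two conditions in (7). For Lipschitz fields, the divergence bound is equivalent to the same bound in the sense of distributions. So $\mathscr G_\Lambda$ is closed under averaging. Moreover, for invertible $Q$,
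$$
F\in\mathscr G_\Lambda\quad\Longrightarrow\quad Q^{-1}F(Q\,\cdot)\in\mathscr G_{\|Q\|\|Q^{-1}\|\Lambda}.\tag{8}
$$

For $0<\varepsilon\le1$ set
$$
\tau=t/\varepsilon,\qquad \xi_i=\varepsilon^{i-1}X_i,\qquad \hat K_{ij}(t)=\varepsilon^{j-i-1}K_{ij}(\tau).
$$
Then (6) becomes
$$
\frac{d\xi}{d\tau}=\mathcal A_B(\tau)\xi+\varepsilon F(\xi),\qquad
\mathcal A_B(\tau)=A+\sum_{(i,j)\in\mathcal I}E_{ij}\otimes BK_{ij}(\tau).\tag{9}
$$
Block $i$ of $F$ is $\varepsilon^{i-1}F_{0,i}(\xi_1,\varepsilon^{-1}\xi_2,\dots,\varepsilon^{1-i}\xi_i)$. Its Lipschitz constant is at most that of $F_{0,i}$, and the divergence bound is unchanged. So $F\in\mathscr G_\Lambda$, with $\Lambda=L$ for (2) and $\Lambda=L+1/T$ for (3), whatever $f$, $y^*$ and $\varepsilon$ are. All estimates below are uniform in $F\in\mathscr G_\Lambda$ and $B\in\mathscr B$.

A *schedule* is a piecewise constant choice of the $K_{ij}$ on a finite $\tau$-interval, with finitely many pieces and independent of $B$. Its *transition matrix* $\Phi_B$ is that of $d\xi/d\tau=\mathcal A_B(\tau)\xi$ over the whole interval.

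*Step 4. Holds.* Lemma B gives a schedule of length $\theta>0$ with transition matrix
$$
H_BW_BH_B^{-1},\qquad W_B=\exp\Big(\sum_j\omega_j(B)\Omega_j\Big).
$$
Here $H_B$ is invertible and continuous in $B$, and the $\Omega_j$ generate rotations in disjoint coordinate planes.

Repeat this schedule periodically, and let $\Psi_B(\tau)$ solve $d\Psi/d\tau=\mathcal A_B\Psi$ with $\Psi_B(0)=H_B$. Then $\Psi_B(\tau+\theta)=\Psi_B(\tau)W_B$. Since $W_B$ is orthogonal, there is a constant $C_0$ such that
$$
\|\Psi_B(\tau)^{\pm1}\|\le C_0\qquad\text{for all }\tau\ge0,\ B\in\mathscr B.
$$
By (8), the field $G(\tau,\cdot)=\Psi_B(\tau)^{-1}F(\Psi_B(\tau)\,\cdot)$ belongs to $\mathscr G_{\Lambda_1}$, where $\Lambda_1=C_0^2\Lambda$.

Let $\mu\in(0,1]$ and a positive integer $\ell$ be parameters, to be chosen in this order, and put $\varepsilon=\mu/(\ell\theta)$. A *hold* consists of $\ell$ repetitions of the above schedule. It lasts $\mu$ in the original time $t$.

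During a hold, $z=\Psi_B^{-1}\xi$ satisfies $dz/d\tau=\varepsilon G(\tau,z)$. Gronwall's inequality gives $\|z(\tau)-z(0)\|\le(e^{\Lambda_1\mu}-1)\|z(0)\|$. Therefore
$$
\|z(\ell\theta)-z(0)-\mu\bar G(z(0))\|\le\mu\Lambda_1(e^{\Lambda_1\mu}-1)\|z(0)\|,
$$
where $\bar G=(\ell\theta)^{-1}\int_0^{\ell\theta}G(\tau,\cdot)\,d\tau\in\mathscr G_{\Lambda_1}$.

We describe the effect of each schedule in the coordinate $v=H_B^{-1}\xi$. Since $\Psi_B(\ell\theta)=H_BW_B^\ell$, a hold acts as
$$
v\longmapsto W_B^\ell\big(v+\mu\bar G(v)\big)+O(\mu^2\|v\|).\tag{10}
$$
The field $\bar G$ is the same for every hold, because $F$ does not depend on time.

*Step 5. Turns.* By Lemma C there are $R_1,\dots,R_J\in SO(d)$ such that
$$
\frac1J\sum_{j=1}^J\langle R_jv,G(R_jv)\rangle\le-\lambda'\|v\|^2
\qquad\text{for all }G\in\mathscr G_{\Lambda_1},\ v\in\mathbb R^d.\tag{11}
$$
Let $S_1,\dots,S_\nu$ be all the diagonal matrices in $SO(d)$.

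Let $R$ be one of the finitely many matrices $S_i$, $R_j^{\pm1}$. It is the exponential of a skew-symmetric matrix, so Lemma A applies to the target $H_BRH_B^{-1}$. We obtain a schedule with
$$
\|H_B^{-1}\Phi_BH_B-R\|\le\mu^2\qquad\text{for all }B\in\mathscr B.
$$
Call it the *turn by $R$*. The turns depend on $\mu$ but not on $\ell$. On these fixed schedules the perturbation $\varepsilon F$ tends to zero, relative to $\|\xi\|$, as $\ell\to\infty$. By Gronwall's inequality, for all large $\ell$ the nonlinear system (9) maps $v$, during the turn by $R$, to a point within $2\mu^2\|v\|$ of $Rv$. We consider only such $\ell$.

Define two longer schedules.

- An *echo* consists of the following for $i=1,\dots,\nu$: turn by $S_i$, hold, turn by $S_i$.
- The *cycle* consists of the following for $j=1,\dots,J$: turn by $R_j$, echo, turn by $R_j^{-1}$.

The cycle has $J(3\nu+2)$ holds and turns. Up to an error $O(\mu^2\|v\|)$, each of them is a map that fixes the origin and has Lipschitz constant at most $1+\Lambda_1$. Hence the constants in the error terms below depend only on $\Lambda_1$, $\nu$ and $J$.

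*Step 6. The cycle contracts.* The rotation $W_B^\ell$ is unknown. The echo cancels it, in the manner of the spin echo of Hahn (1950). To see this, put
$$
Y_i=S_iW_B^\ell S_i,\qquad V_1=I,\qquad V_{i+1}=Y_iV_i.
$$
We have $S_i\Omega_jS_i=\pm\Omega_j$. For each $j$ the two signs occur equally often, because $d\ge3$. The $\Omega_j$ commute, and so $V_{\nu+1}=I$.

By (10), the $i$th part of an echo acts as
$$
v\longmapsto Y_i\big(v+\mu S_i\bar G(S_iv)\big)+O(\mu^2\|v\|).
$$
Composing these maps, we find that an echo acts as
$$
v\longmapsto v+\nu\mu\,\hat G(v)+O(\mu^2\|v\|),\qquad
\hat G(v)=\frac1\nu\sum_{i=1}^\nu(S_iV_i)^{-1}\bar G(S_iV_iv).
$$
The matrices $S_iV_i$ are orthogonal, so $\hat G\in\mathscr G_{\Lambda_1}$. The field $\hat G$ is the same for every echo. Thus the cycle maps $v$ to
$$
v_+=v+\nu\mu\sum_{j=1}^JR_j^{-1}\hat G(R_jv)+O(\mu^2\|v\|).
$$
Applying (11) to $\hat G$ gives
$$
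\|v_+\|^2\le(1-2\nu J\lambda'\mu+C_1\mu^2)\|v\|^2,\tag{12}
$$
where $C_1$ depends only on $\Lambda_1$, $\nu$ and $J$.

*Step 7. Choice of the parameters.* First fix $\mu\in(0,1]$ with $(C_1+2\lambda)\mu\le2\nu J(\lambda'-\lambda)$. Next fix the turns. Finally take $\ell$ so large that $\varepsilon\le1$, that the estimate for turns in Step 5 holds, and that the turns of one cycle together last at most $\mu^2$ in the time $t$.

The cycle then has duration $t_c\le\nu J\mu+\mu^2$, and (12) yields
$$
\|v_+\|^2\le(1-2\lambda t_c)\|v\|^2\le e^{-2\lambda t_c}\|v\|^2.
$$
Repeat the cycle periodically. The norms of $v$ and $X$ are equivalent, uniformly in $B$. The right side of (6) is bounded by a uniform constant times $\|X\|$, which controls the growth over incomplete cycles. This proves (4), and with it both theorems. ∎

**Proof of Corollary 1.** The closed loop again has the form (6). Block $1$ of $F_0$ is $-X_1/T$, and block $j+1$ is $f_j(x_1,\dots,x_j)-f_j(x_1^*,\dots,x_j^*)$ for $1\le j\le n$. Block $i$ still depends only on $X_1,\dots,X_i$, and (7) holds with $\lambda^*=(1/T-nL)/(n+2)$. Steps 3–7 apply with $\Lambda=nL+1/T$. Step 2 applies with $f_j=Lx_j$. ∎

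**Proof of Proposition 1.** For $f\equiv1$ the closed loop is an exponentially stable periodic linear system with a constant input. So it has a periodic solution. On this solution $e\equiv0$, and hence $u\equiv-1/B$. Therefore $\dot z=A_c(t)z$ has a nonzero periodic solution, and in particular $k\ge1$.

If $k=1$, the scalar function $A_c$ must have mean zero. Since $n\ge2$, the trace of the closed-loop matrix is $A_c(t)$. Liouville's formula then contradicts exponential stability. Thus $k\ge2$.

If the coefficients are constant, the above solution is an equilibrium, so $\det A_c=0$. The characteristic polynomial of the closed loop is $s^n\det(sI-A_c)$ plus a polynomial of degree at most $k$. If $k<n$, its coefficient of $s^n$ is zero, and it is not Hurwitz. ∎

**Proof of Proposition 2.** The input does not depend on $x_n$, and $\dot\zeta$ does not depend on $\zeta$. So the closed-loop divergence is $mc$ in the first case and $m(c-1/T)$ in the second. It is nonnegative, and the flow does not decrease volume.

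Take a closed ball $D$ centred at the given point. Let $Z_k$ be the Borel set of initial states whose solutions exist for all $t\ge0$ and lie in $D$ for $t\ge k$. The flow at time $k$ maps $Z_k$ into $D$, so $\operatorname{vol}Z_k\le\operatorname{vol}D$. The sets $Z_k$ increase, and their union contains every initial state in question. Letting the radius of $D$ tend to zero finishes the proof. ∎

## 5. Conclusions

We have found the exact capability of PID control with time-varying matrix gains for Lipschitz integrator chains whose constant input matrix lies in a compact set of invertible matrices. With a derivative filter, the critical value is $LT=1$ at every order $n\ge2$. Without it, negative net damping is necessary and sufficient at every order $n\ge3$.

These are existence results and do not give a tuning rule. The construction uses large gains and fast switching, and we have no useful bound on the constant $C$ in (4). It would be valuable to find the thresholds under a bound on the gains or on the switching rate. We also do not know whether the rate $\lambda^*$ is attained. Finally, the proof uses that $B$ is constant. State-dependent input matrices and nonaffine inputs, which the second order theory covers when the control direction is known, remain open here.

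## 6. Appendix

We keep the notation of (9), with $N\ge4$ and either choice of $\mathcal I$.

**Lemma A.** *Let $Z:\mathscr B\to\mathbb R^{d\times d}$ be continuous with zero trace, and let $\delta>0$. There is a schedule such that $\|\Phi_B-e^{Z(B)}\|<\delta$ for all $B\in\mathscr B$.*

The proof uses the Lie saturation method of Jurdjevic and Kupka (1981). The idea of removing an unknown parameter by brackets and polynomial approximation comes from ensemble control; see Li and Khaneja (2009).

**Proof of Lemma A.** *Step 1. Two tools.* We work in the Banach algebra of continuous maps $\mathscr B\to\mathbb R^{d\times d}$ with the supremum norm. Let $\mathcal S$ be the closure of the set of maps $B\mapsto\Phi_B$ given by schedules. It is a semigroup containing $I$. Put
$$
\mathfrak w=\{Z\mid e^{tZ}\in\mathcal S\text{ for all }t\ge0\},\qquad \mathfrak h=\mathfrak w\cap(-\mathfrak w).
$$
We must show that $\mathfrak h$ contains every map with zero trace.

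By the Lie product formula, $\mathfrak w$ is a closed convex cone. If $P\in\mathfrak h$, then $e^{P}\mathfrak we^{-P}\subset\mathfrak w$. Differentiation shows that $\mathfrak h$ is a closed Lie algebra. Clearly $A\in\mathfrak w$. Dividing $A\pm tE_{ij}\otimes BK\in\mathfrak w$ by $t\to\infty$ gives
$$
E_{ij}\otimes BK\in\mathfrak h\qquad\text{for }(i,j)\in\mathcal I\text{ and every constant }K.\tag{13}
$$

Write $\operatorname{ad}_PZ=[P,Z]=PZ-ZP$. Our first tool is the following pair of rules, valid for $P\in\mathfrak h$:
$$
\operatorname{ad}_P^2A\in\mathfrak h\ \Longrightarrow\ [A,P]\in\mathfrak h,\qquad\quad
\operatorname{ad}_P^3A\in\mathfrak h\ \Longrightarrow\ \operatorname{ad}_P^2A\in\mathfrak w.\tag{14}
$$
Indeed, suppose that $\operatorname{ad}_P^{j+1}A\in\mathfrak h$. In the series
$$
e^{tP}Ae^{-tP}=\sum_{i\ge0}\frac{t^i}{i!}\operatorname{ad}_P^iA\in\mathfrak w,
$$
the terms with $i>j$ sum to an element of $\mathfrak h$. Subtract this element, divide by $t^j$ and let $t\to\infty$. This gives $\operatorname{ad}_P^jA\in\mathfrak w$. For $j=1$, the same argument applies to $-P$. Both rules follow.

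The second tool is a notation. For a polynomial $p(\alpha,\beta)$, define the $N\times N$ matrix $E[p]$ by linearity from
$$
E[\alpha^i\beta^j]=E_{N-i,\,j+1},
$$
where the right side is zero if $i\ge N$ or $j\ge N$. Put $\Delta=\alpha-\beta$. Multiplying by $A$ on the left or on the right multiplies $p$ by $\alpha$ or $\beta$, respectively. Thus
$$
[A,E[p]\otimes\Gamma]=E[\Delta p]\otimes\Gamma,\qquad E[p]E[q]=E[p*q],
$$
where
$$
(p*q)(\alpha,\beta)=\text{the coefficient of }z^{N-1}\text{ in }p(\alpha,z)\,q(z,\beta).\tag{15}
$$

*Step 2. Removing the dependence on $B$.* Let $\mathcal V_p$ be the closed linear space of continuous maps $\Gamma:\mathscr B\to\mathbb R^{m\times m}$ with $E[p]\otimes\Gamma\in\mathfrak h$.

Suppose that $\deg_\alpha p+\deg_\beta p\le N-3$, and let $P=E[p]\otimes\Gamma$. By (15), $P^2=PAP=0$, so $\operatorname{ad}_P^2A=0$. Hence (14) gives
$$
\mathcal V_p\subset\mathcal V_{\Delta p}\qquad\text{if }\deg_\alpha p+\deg_\beta p\le N-3.\tag{16}
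$$

For controller (3), statement (13) says that every map $BK$ lies in $\mathcal V_\alpha$, $\mathcal V_{\alpha\beta}$ and $\mathcal V_\beta$. For controller (2), it says that $BK$ lies in $\mathcal V_\alpha$, $\mathcal V_{\alpha\beta}$ and $\mathcal V_1$. In that case $BK\in\mathcal V_\beta$ as well, by (16) and $\beta=\alpha-\Delta$.

Let $k=\lfloor(N-2)/2\rfloor$ and $l=\lfloor(N-3)/2\rfloor$. Then $k+l=N-3$ and $l\le k$. Repeated use of (16) gives
$$
\mathcal V_\alpha\subset\mathcal V_{\alpha\Delta^k},\qquad
\mathcal V_\beta\subset\mathcal V_{\beta\Delta^l}\cap\mathcal V_{\beta\Delta^k},\qquad
\mathcal V_{\alpha\beta}\subset\mathcal V_{\alpha\beta\Delta^l}.
$$
From (15),
$$
(\alpha\beta\Delta^l)*(\alpha\Delta^k)=(-1)^l\alpha,\qquad
(\beta\Delta^k)*(\alpha\beta\Delta^l)=(-1)^k\beta,\qquad
(\beta\Delta^l)*(\alpha\Delta^k)=(-1)^l.
$$
The three products in the reverse order vanish, because the degree in $z$ is then below $N-1$. Taking brackets, we obtain
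$$
\mathcal V_{\alpha\beta}\mathcal V_\alpha\subset\mathcal V_\alpha,\qquad
\mathcal V_\beta\mathcal V_{\alpha\beta}\subset\mathcal V_\beta,\qquad
\mathcal V_\beta\mathcal V_\alpha\subset\mathcal V_1.
$$
In particular, $\mathcal V_\alpha$ and $\mathcal V_\beta$ contain all products $BK_1BK_2\cdots BK_j$ with $j\ge1$.

The span of the maps $K_1BK_2\cdots BK_j$ is the algebra generated by the constant matrices and $B$. Multiplying $B$ on both sides by matrix units moves any one of its entries to any position. So this algebra consists of all matrices whose entries are polynomials in the entries of $B$. It is dense by the Weierstrass theorem. It remains dense after left multiplication by $B$, because $B^{-1}$ is continuous on $\mathscr B$. We conclude that
$$
\mathcal V_\alpha=\mathcal V_\beta=\mathcal V_1=C(\mathscr B,\mathbb R^{m\times m}).\tag{17}
$$

*Step 3. Filling the lower triangle.* In this step all matrices are constant, and we omit the factor $\otimes I_m$. If $p$ and $q$ are homogeneous, then $p*q$ is zero or homogeneous of degree $\deg p+\deg q-N+1$.

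Let $(\mathrm H_s)$ be the statement that $E[p]\in\mathfrak h$ for all $p$ of total degree at most $s$. By (17), $(\mathrm H_1)$ holds. Assume $(\mathrm H_s)$ for some $s$ with $1\le s\le N-3$. Put $M=N-s\ge3$, and now let $k=\lfloor M/2\rfloor$.

Let $p$ be homogeneous of degree $s$. For $0\le i<k$ and $P=E[\Delta^ip]$, the matrix $\operatorname{ad}_P^2A$ has degree $s+2i+2-M\le s$. So (14) and induction on $i$ give
$$
E[\Delta^ip]\in\mathfrak h,\qquad 0\le i\le k.\tag{18}
$$

For $q$ homogeneous of degree $s+1$, call $q(1,1)$ the *sum* of $E[q]$. It is the sum of the entries of this matrix. If the sum is zero, then $\Delta$ divides $q$, and $E[q]\in\mathfrak h$ by (18). Consequently, if $\mathfrak w$ contains one matrix of degree $s+1$ with nonzero sum, it contains all matrices of that degree whose sum has the same sign.

For $p,q$ homogeneous of degree $s$, let $b(p,q)$ be the coefficient of $z^{N-1}$ in $(z-1)^Mp(1,z)q(z,1)$. If $i+j=M$, then $(\Delta^ip)*(\Delta^jq)$ has degree $s+1$, and by (15) its sum is $(-1)^ib(p,q)$. For $p_0=\alpha^s$ and $p_1=\alpha^{s-1}\beta$ we find
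$$
b(p_0,p_0)=b(p_1,p_1)=-M,\qquad b(p_0,p_1)=1,\qquad b(p_1,p_0)=\binom M2.
$$

*Case 1: $M=2k\ge4$.* The bracket of $E[\Delta^kp_0]$ and $E[\Delta^kp_1]$ lies in $\mathfrak h$. Its sum is $(-1)^k\big(1-\binom M2\big)\ne0$. Hence $(\mathrm H_{s+1})$ holds.

*Case 2: $M=2k+1$.* Let $P=E[\Delta^kp]$. The matrix $\operatorname{ad}_P^3A$ has degree $s+1-k\le s$. By (14),
$$
\operatorname{ad}_P^2A=\big[E[\Delta^{k+1}p],\,E[\Delta^kp]\big]\in\mathfrak w.
$$
The sum of this matrix is $2(-1)^{k+1}b(p,p)$. We have $b(p_0,p_0)=-M<0$, while
$$
b(p_0+p_1,p_0+p_1)=\tfrac12(M^2-5M+2)>0\qquad\text{for }M\ge5.
$$
So for $M\ge5$ both signs occur, and $(\mathrm H_{s+1})$ holds. For $M=3$, the choice $p=p_0$ gives the sum $-6$.

The induction therefore reaches $s=N-3$, where $M=3$. The matrices of degree $N-2$ are those supported on the first subdiagonal. We have shown that every such matrix with nonpositive sum lies in $\mathfrak w$. In particular, $-A^{\mathsf T}\in\mathfrak w$.

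*Step 4. Conclusion.* The matrix $U=A-A^{\mathsf T}$ lies in $\mathfrak w$ and is skew-symmetric. So $e^{t_jU}\to I$ along some sequence $t_j\to\infty$. Then $e^{-tU}=\lim_j e^{(t_j-t)U}\in\mathcal S$ for every $t\ge0$, which means that $-U\in\mathfrak w$. It follows that $-A=-U-A^{\mathsf T}$ and $A^{\mathsf T}=A-U$ lie in $\mathfrak w$.

Thus $A$ and $A^{\mathsf T}$ lie in $\mathfrak h$, and by Step 3 so does every $E_{i+1,i}\otimes I_m$. The brackets of the latter with $A$ span the matrices $D\otimes I_m$ with $D$ diagonal of zero trace. Bracketing these with $A$ gives every $E_{i,i+1}\otimes I_m$. Hence $\mathfrak{sl}(N,\mathbb R)\otimes I_m\subset\mathfrak h$.

For each continuous $\Gamma$, the set of $Y\in\mathfrak{sl}(N,\mathbb R)$ with $Y\otimes\Gamma\in\mathfrak h$ is therefore an ideal. It contains $E_{N1}$ by (17), so it is all of the simple algebra $\mathfrak{sl}(N,\mathbb R)$. Finally,
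$$
[E_{12}\otimes\Gamma,E_{21}\otimes\Gamma']-(E_{11}-E_{22})\otimes\Gamma'\Gamma=E_{11}\otimes[\Gamma,\Gamma'].
$$
The commutators $[\Gamma,\Gamma']$ span the continuous $m\times m$ matrix functions with zero trace. So $\mathfrak h$ contains every continuous $d\times d$ matrix function with zero trace. ∎

The next lemma turns approximate control into exact boundedness. It uses the classical fact that simple multipliers on the unit circle persist under reversible perturbations; see Sevryuk (1986).

**Lemma B.** *There are generators $\Omega_1,\dots,\Omega_r$ of rotations in disjoint coordinate planes of $\mathbb R^d$, and a schedule of positive length, whose transition matrix has the form*
$$
H_B\exp\Big(\sum_{j=1}^r\omega_j(B)\Omega_j\Big)H_B^{-1}\qquad\text{for all }B\in\mathscr B.
$$
*Here the $\omega_j(B)$ are real, and $H_B$ is real, invertible and continuous in $B$.*

**Proof of Lemma B.** Let $\sigma=\operatorname{diag}(1,-1,1,\dots)\otimes I_m$. It has $r=m\lfloor N/2\rfloor\le d/2$ negative diagonal entries. Pair each negative coordinate with a different positive coordinate. Let $\Omega_j$ be the standard generator of rotations in the plane of the $j$th pair. Then $\sigma\Omega_j\sigma=-\Omega_j$.

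Fix $0<a_1<\dots<a_r<\pi$, and put
$$
P_0=\exp\Big(\tfrac12\sum_ja_j\Omega_j\Big),\qquad Q_0=\sigma P_0^{-1}\sigma P_0=P_0^2.
$$
The eigenvalues $e^{\pm\mathrm ia_j}$ of $Q_0$ are simple. Its remaining $d-2r$ eigenvalues equal $1$. By Lemma A, choose a schedule whose transition matrix $P_B$ is uniformly as close to $P_0$ as needed below. It has positive length, since $P_0\ne I$.

We have $\sigma A\sigma=-A$, and conjugation by $\sigma$ changes each gain block at most by a sign. So $-\sigma\mathcal A_B\sigma$ is again of the form (9), with gains independent of $B$. Running these new gains in reverse order gives a schedule with transition matrix $\sigma P_B^{-1}\sigma$. The concatenation of the two schedules has transition matrix
$$
Q_B=\sigma P_B^{-1}\sigma P_B.
$$
This matrix is real, is close to $Q_0$, and satisfies $\sigma Q_B\sigma=Q_B^{-1}$. Its spectrum is therefore invariant under $z\mapsto1/\bar z$. Near each $e^{\pm\mathrm ia_j}$ it has exactly one eigenvalue, and this eigenvalue must have modulus one.

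Also, $Q_B$ fixes every vector of
$$
\ker(\sigma-I)\cap P_B^{-1}\ker(\sigma-I).
$$
This space has dimension at least $2(d-r)-d=d-2r$. It is therefore the whole spectral subspace of $Q_B$ for the eigenvalues near $1$.

For each distinct eigenvalue $z$ of $Q_0$, let $\Pi_z$ be its spectral projection. Let $\Pi_z(B)$ be the Riesz projection of $Q_B$ for a small fixed circle around $z$. We have shown that $Q_B\Pi_z(B)=z(B)\Pi_z(B)$ with $|z(B)|=1$, and that $z(B)=1$ when $z=1$. Put
$$
H_B=\sum_z\Pi_z(B)\Pi_z.
$$
This matrix is real, continuous in $B$ and close to $I$, hence invertible. It satisfies $H_B^{-1}Q_BH_B=\sum_zz(B)\Pi_z$. The right side rotates each of the $r$ planes and fixes the remaining coordinates, so it has the stated form. ∎

**Lemma C.** *For every $\Lambda_1>0$ and $\lambda'<\lambda^*$ there are $R_1,\dots,R_J\in SO(d)$ that satisfy (11).*

**Proof of Lemma C.** For $G\in\mathscr G_{\Lambda_1}$ and $v\ne0$, put $\varphi(R)=\langle Rv,G(Rv)\rangle/\|v\|^2$. Let $D$ be the ball of radius $\rho=\|v\|$ about the origin. Under normalized Haar measure, $Rv$ is uniformly distributed on $\partial D$. The divergence theorem, which holds for Lipschitz fields, gives
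$$
\int_{SO(d)}\varphi(R)\,dR=\frac1{\rho\,|\partial D|}\int_D\operatorname{div}G\le-\frac{d\lambda^*|D|}{\rho\,|\partial D|}=-\lambda^*.
$$
All these functions $\varphi$ are bounded by $\Lambda_1$ and have Lipschitz constant at most $2\Lambda_1$. By the Arzelà–Ascoli theorem, they form a relatively compact subset of $C(SO(d))$. Hence, along an equidistributed sequence $R_1,R_2,\dots$ in $SO(d)$, their averages converge uniformly to their integrals. Any sufficiently large $J$ gives (11). ∎
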